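\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Rn}{\mathbb R^n}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Common minimizers in arbitrary o-minimal structures:\\ a common Lyapunov function and a Kurdyka--\L ojasiewicz sum rule}
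\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The sum rule for the generalized concave Kurdyka--\L ojasiewicz (KL) property assumes that subgradients of the summands do not cancel. We show what replaces this assumption for finitely many functions that share a minimizer and are definable in one o-minimal structure. The structure is arbitrary, so desingularizing functions need not be powers. We prove that such functions have a common Lipschitz Lyapunov function near the minimizer, provided that they are continuous there relative to their domains. Hence subgradient curves with arbitrary time-dependent weights converge locally. So do projections, proximal steps, and gradient or Polyak steps of restricted length, taken in any order. We also obtain a sum rule without a regularity condition for convex, possibly nondefinable, reparametrizations of locally Lipschitz definable functions. The main tool is a circulation theorem for definable convex-valued mappings. An example in the exponential field shows that the Lyapunov function cannot in general have a Lipschitz gradient.
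\end{abstract}

\section{Introduction}\label{sec:intro}
We work in the Euclidean space
\[\Rn\text{ with inner product }\ip{\cdot}{\cdot}\text{ and norm }\norm{\cdot},\]
and write $\partial f$ for the limiting subdifferential of $f$. An o-minimal expansion of the real field is fixed once and for all, and \emph{definable} refers to it. Following Wang and Wang~\cite{WW}, $\Phi_\eta$ is the set of strictly increasing $\varphi:[0,\eta)\to\R_+$ with $\varphi(0)=\varphi(0^+)=0$, and $\mathcal K_\eta$ consists of its members that are $C^1$ on $(0,\eta)$.

\begin{defn}[\cite{WWmod,WW}]
A proper lsc function $f$ has the \emph{generalized concave KL property} at $\bar x\in\dom\partial f$, with respect to a neighborhood $U$ of $\bar x$, $\eta\in(0,\infty]$ and a concave $\varphi\in\Phi_\eta$, if
\[\varphi'_-\big(f(x)-f(\bar x)\big)\dist\big(0,\partial f(x)\big)\ge1\quad\text{whenever }x\in U,\ 0<f(x)-f(\bar x)<\eta.\]
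\end{defn}

Wang and Wang~\cite{WW} extended the calculus of Li and Pong~\cite{LP} to desingularizing functions $\varphi$ that are not powers, their model being $\exp(-1/x^2)$. Their rule for $f_1+\dots+f_m$ gives the desingularizing function $\frac1\alpha\int_0^t\max_i(\varphi_i)'_-(s/m)\,ds$ under the regularity condition
\begin{equation}\label{eq:reg}
\Big\lVert\sum_{i=1}^m u_i\Big\rVert\ge\alpha\sum_{i=1}^m\norm{u_i}\quad\text{for all }u_i\in\partial f_i(x_i),\ x_i\text{ near }\bar x.
\end{equation}
Sums whose terms share a minimizer arise in feasibility problems and in exact fitting of data, and two difficulties appear there. First, \eqref{eq:reg} can fail, for instance when the solution sets of the terms are tangent. Second, such sums are usually minimized one term at a time. These methods need not decrease the sum and may have infinite length, so the usual KL argument does not apply even if the sum has the KL property.

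Much of the work on the second difficulty concerns projections. For linear subspaces and arbitrary order, Kirchheim, Kopeck\'a and M\"uller~\cite{KKM} used a smooth potential with gradient tangent to the subspaces. For nonconvex sets, local convergence holds under transversality or regularity assumptions~\cite{LLM,LTT,DIL}. Without them, Drusvyatskiy, Ioffe and Lewis~\cite[Theorem 7.3]{DIL} showed for two semialgebraic sets that cluster points lie in the intersection, and noted that their argument works in o-minimal structures. Noll and Rondepierre~\cite{NR} obtained convergence for two subanalytic sets, one of them H\"older regular. For general closed sets the cluster points can form a continuum~\cite{BN}. Lai and Song~\cite{LS} controlled the nonmonotone subgradient sequences of a single function through Lipschitz stratifications. This tool requires a polynomially bounded structure (see~\cite{NV}), which excludes $\exp(-1/x^2)$.

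\emph{The aim of this paper is to overcome both difficulties at a common minimizer in every o-minimal structure, with no restriction on the form of the desingularizing functions.} The \textbf{main results} are the following. In the last three, the functions are nonnegative and vanish at $\bar x$.
\begin{itemize}
\item Theorem~\ref{thm:circ} concerns a definable family of convex sets $C(t,x)$ that contains the velocity $x'(t)$ of every definable curve as $t\downarrow0$. For small $t$, the support function of $C(t,\cdot)$ has nonnegative integral along \emph{every} closed absolutely continuous curve.
\item Theorem~\ref{thm:lyap} gives, for lsc definable $f_1,\dots,f_m$, one Lipschitz function with a strict local minimum at $\bar x$ that decreases along the negative subgradients of each $f_i$ wherever $f_i$ is small. It plays for the family the role that $\varphi\circ f$ plays for one function in Kurdyka's theorem~\cite{Kur}.
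\item Theorem~\ref{thm:conv} shows that if the $f_i$ are also continuous at $\bar x$ relative to their domains, then subgradient curves with arbitrary weights converge when started near $\bar x$. So do sequences of proximal steps, gradient steps of size at most $\theta/\ell$ for $\ell$-smooth terms, and Polyak steps with relaxation at most $\theta$ for Lipschitz terms. Here $\theta<1$ and the order is arbitrary. Projections are a special case (Corollary~\ref{cor:proj}).
\item Theorem~\ref{thm:KL} is a KL inequality that is uniform over all nonnegative weights. It gives the sum rule of~\cite{WW} without~\eqref{eq:reg} for convex reparametrizations of locally Lipschitz definable functions, with $\varphi_i/\alpha$ replaced by $\psi\circ\varphi_i$ for one concave $\psi$ (Corollary~\ref{cor:sum}).
\end{itemize}
Example~\ref{ex:rough} shows that no argument based on a Lyapunov function with Lipschitz gradient can reach this generality.

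Section~\ref{sec:prelim} recalls facts on o-minimality. The circulation theorem is proved in Section~\ref{sec:circ} and applied in Section~\ref{sec:main}. Section~\ref{sec:concl} lists open questions, and the Appendix contains the supplementary lemmas.

\section{Preliminaries and facts}\label{sec:prelim}
Sets described by first-order formulas in definable data are definable. We also use the following without further comment.

\begin{fact}[\cite{vdD,DM}]
\emph{(i)} A definable function of one variable is piecewise $C^1$ and monotone. Definable sets and functions admit $C^1$ cell decompositions.

\emph{(ii)} In a definable family, the number of pieces in \emph{(i)} and the number of connected components are uniformly bounded. In particular, the length of a definable subset of $[0,1]$ depends definably on parameters.

\emph{(iii)} Every definable family of nonempty sets has a definable selection.
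\end{fact}

A \emph{germ} is the germ at $0^+$ of a definable function of $t$, and a \emph{definable curve} is a vector of germs. A definable statement about $t$ is either true for all small $t$ or false for all small $t$. Relations between germs are understood in this sense. The projection formula of Bolte, Daniilidis, Lewis and Shiota~\cite{BDLS} gives the next fact, because a definable curve eventually stays in one stratum.

\begin{fact}\label{fact:chain}
Let $f$ be proper, lsc and definable, and let $x,u$ be definable curves with $u\in\partial f(x)$. Then $(f\circ x)'=\ip{u}{x'}$.
\end{fact}

\begin{defn}
A germ $\mu$ is \emph{negligible} if $|\mu|\le\omega'$ for some germ $\omega$ with $\omega(0^+)=0$. A statement holds \emph{for large negligible $\mu$} if there is a negligible $\mu_0>0$ such that it holds for every negligible $\mu\ge\mu_0$.
\end{defn}

\begin{lemma}\label{lem:negl}
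\emph{(i)} Negligible germs are stable under sums and under multiplication by bounded germs. Constants and derivatives of bounded germs are negligible.

\emph{(ii)} If $g>0$ and $g(0^+)=0$, then $g'/g$ exceeds every negligible germ. In particular, so does $1/t$.

\emph{(iii)} If $g>0$ is bounded, then $g'/g$ is bounded below by a negligible germ.
\end{lemma}
\begin{proof}
For a bounded germ $b$ take $\omega=|b-b(0^+)|$; the rest of (i) is clear. In (ii), an inequality $(\ln g)'\le\omega'$ would bound $\ln g$ from below. Part (iii) follows from (ii) if $g(0^+)=0$, and from (i) otherwise.
\end{proof}

\section{A circulation theorem}\label{sec:circ}

\begin{theorem}\label{thm:circ}
Let $C:(0,1)\times\Rn\rightrightarrows\Rn$ be definable with convex values. Suppose that every definable curve $x$ satisfies $x'(t)\in C(t,x(t))$ for small $t$. Then there is $t_0>0$ with the following property. If $t<t_0$, $z:[0,1]\to\Rn$ is absolutely continuous with $z(0)=z(1)$, and $h$ is integrable with
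\[\ip{\zeta}{\dot z(\tau)}\le h(\tau)\quad\text{for a.e. }\tau\text{ and all }\zeta\in C(t,z(\tau)),\]
then $\int_0^1h\ge0$.
\end{theorem}

The curve $z$ is not assumed definable, and $t_0$ does not depend on it. We cut $z$ into arcs that cross balls, and on each arc we compare $\int h$ with the increment of a quadratic function. Passing to smaller balls changes the quadratic and causes an error. The error is recovered by tilting the quadratic in the direction in which the arc moves. If this direction is not available, then the arc crosses a slab in which one more direction is available. The proof is a downward induction on the number of available directions.

The repeated refinement of convex sets and the counting of directions are inspired by the finiteness principles of Fefferman~\cite{Fef} and Fefferman and Shvartsman~\cite{FS}. No result of those papers is used.

\subsection{Universal systems}
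A \emph{ball} is a pair $B=(q,r)$ with $q\in\Rn$ and $r>0$, and $x\in B$ means $\norm{x-q}\le r$. A ball $\tilde B=(\tilde q,\tilde r)$ is a \emph{successor} of $B$ if $\tilde r\le r$ and $\norm{\tilde q-q}\le2r$. Let $\cQ$ be the space of functions $U(x)=\ip{\zeta}{x}+\frac\lambda2\norm x^2$. We write $\lambda(U)=\lambda$, abbreviate $U+\ip v\cdot$ to $U+v$, and put
\[\norm U_B=\norm{\nabla U(q)}+r|\lambda(U)|=\max_{x\in B}\norm{\nabla U(x)}.\]
For a successor, $\norm U_{\tilde B}\le3\norm U_B$. The \emph{velocity} of a definable curve of balls $(q,r)$ is the curve $U$ in $\cQ$ with $\nabla U(q)=q'$ and $\lambda(U)=r'/r$. For every definable curve of balls $(x,\rho)$ it satisfies
\begin{equation}\label{eq:vel}
x'-\nabla U(x)=r\Big(\frac{x-q}r\Big)',\qquad \rho'-\lambda(U)\rho=r\Big(\frac\rho r\Big)'.
\end{equation}

\begin{defn}
A \emph{system} is a definable family of sets $\Gamma(t,B,\mu)\subseteq\cQ$, where $t\in(0,1)$ and $\mu>0$, such that $\{(U,\mu):U\in\Gamma(t,B,\mu)\}$ is convex for all $(t,B)$. We call $\mu$ the \emph{unit}. The system is \emph{universal} if the velocity of each definable curve of balls $B$ lies in $\Gamma(t,B,\mu)$ for large negligible $\mu$. We write $U\in_g\Gamma(t,B,\mu)$ if $\norm{U-Z}_B\le g$ for some $Z\in\Gamma(t,B,\mu)$.
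\end{defn}

Finite intersections of universal systems are universal. We need three further constructions.
\begin{itemize}
\item $\Gamma_C(t,B,\mu)$ consists of all $U$ such that for each $x\in B$ some $\zeta\in C(t,x)$ has $\norm{\zeta-\nabla U(x)}\le\mu r$.
\item $\cR\Gamma(t,B,\mu)$ consists of all $U\in\Gamma(t,B,\mu)$ that have, at each successor $\tilde B$, a \emph{follower}: an element $\tilde U\in\Gamma(t,\tilde B,\mu)$ with
\begin{equation}\label{eq:follow}
\norm{\nabla(\tilde U-U)(\tilde q)}\le\mu r,\qquad-\mu\le\lambda(\tilde U-U)\le\mu\sqrt{r/\tilde r}.
\end{equation}
A follower satisfies $\norm{\tilde U-U}_{\tilde B}\le2\mu r$.
\item $\Gamma^\sharp(t,B,\mu)$ is $\Gamma(t,B,\mu)\cap\Gamma(t,B,8\mu)$ if $\mu\le1/t$, and is empty otherwise.
\end{itemize}

\begin{lemma}\label{lem:systems}
The system $\Gamma_C$ is universal. If $\Gamma$ is universal, then so are $\cR\Gamma$ and $\Gamma^\sharp$, and for all small $t$ every ball $B$ has a unit $\mu$ with $\Gamma(t,B,\mu)\ne\varnothing$.
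\end{lemma}
\begin{proof}
Convexity and definability are preserved by the intersections and projections involved. The claim on $\Gamma^\sharp$ follows from Lemma~\ref{lem:negl}, and the last claim from definable selection.

Let $U$ be the velocity of $B$. By Lemma~\ref{lem:unif}, it suffices to check the condition defining $\Gamma_C$ along each definable curve $x\in B$, and that defining $\cR\Gamma$ along each definable curve of successors $\tilde B$. In the first case take $\zeta=x'$ and use~\eqref{eq:vel}. In the second let $\tilde U$ be the velocity of $\tilde B$. The first inequality in~\eqref{eq:follow} again comes from~\eqref{eq:vel}. With $g=\tilde r/r\le1$ we have $\lambda(\tilde U-U)=g'/g=2(\sqrt g)'/\sqrt g$, so the others follow from Lemma~\ref{lem:negl}.
\end{proof}

For a universal $\Gamma$ and a real $A>0$, define the system
\begin{equation}\label{eq:Delta}
\Delta(t,B,\mu)=\bigcup_{\nu\ge A\mu}\cR(\Gamma^\sharp)(t,B,\nu).
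\end{equation}
It contains the velocity of each definable curve of balls for \emph{every} negligible $\mu>0$. The next lemma, proved in the Appendix, is the source of new directions.

\begin{lemma}\label{lem:slab}
Let $\Gamma$ be universal. There are $c\ge1$ and $\delta\in(0,1/8)$ such that for all $A,K>0$ and $\eps\in(0,1)$ some universal system $\Omega$ has the following property. For $U\in\Omega(t,B,\mu)$ and a unit vector $e$, there is a closed interval $I\subseteq[0,1/4]$ of length $2\delta$ such that, whenever $x\in B$, $\ip e{x-q}\in rI$ and $0<\rho\le\eps r$, some $w\in\Rn$ satisfies
\begin{equation}\label{eq:slab}
\ip ew=K\mu r,\qquad\norm w\le cK\mu r,\qquad U\pm w\in_{(1+c\eps K)\mu r}\Delta(t,(x,\rho),\mu).
\end{equation}
\end{lemma}

\subsection{Gains along a curve}
Fix $t\in(0,1)$, which we drop from the notation. Fix also $\eps_0>0$, a locally absolutely continuous $z:[0,\infty)\to\Rn$ and a locally integrable $h$ with
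\begin{equation}\label{eq:slack}
\ip\zeta{\dot z}+\eps_0\norm{\dot z}\le h\quad\text{a.e., for all }\zeta\in C(t,z).
\end{equation}

\begin{defn}
We say that $U$ \emph{gains $g$ on $B=(q,r)$} if the following holds. Whenever $z(a)=q$ and there is a first time $T>a$ with $\norm{z(T)-q}=r$, some $b\in(a,T]$ satisfies
\[\norm{z(b)-z(T)}\le r/8,\qquad\int_a^bh\ge U(z(b))-U(q)+gr.\]
\end{defn}

\begin{lemma}\label{lem:gain}
\emph{(i)} If $U$ gains $g$ on $B$, then $U+W$ gains $g-\norm W_B$ on $B$.

\emph{(ii)} If $U\in\Gamma_C(B,\mu)$ and $\mu r\le\eps_0$, then $U$ gains $\eps_0-\mu r$ on $B$.

\emph{(iii)} Suppose that for each $x\in z([a,T])$ the function $U$ gains $g(x)$ on a ball $(x,\rho(x))$, where $0<\rho_1\le\rho(x)\le\rho_2$. Then there are times $a=b_0<\dots<b_l\le T$ such that the points $x_k=z(b_k)$ satisfy $\norm{x_{k+1}-x_k}\le\rho(x_k)$, $\norm{x_l-z(T)}\le\rho_2$ and
\[\int_a^{b_l}h\ge U(x_l)-U(x_0)+\sum_{k<l}g(x_k)\rho(x_k).\]
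\end{lemma}
\begin{proof}
Part (i) is the mean value inequality. For (ii), integrate $h\ge\ip{\nabla U(z)}{\dot z}+(\eps_0-\mu r)\norm{\dot z}$ up to $b=T$. For (iii), apply the definition at time $b_k$ as long as $z$ reaches the sphere of $(x_k,\rho(x_k))$ during $[b_k,T]$. Each step has length at least $7\rho_1/8$, so the process stops.
\end{proof}

\begin{proposition}\label{prop:ind}
For each $j\in\{0,\dots,n\}$ there are a universal system $\Gamma_j$ and $K_j\ge1$, independent of $t,z,h,\eps_0$, with the following property. If $L$ is a $j$-dimensional subspace and
\[U+v\in_{8\mu r}\Gamma_j(B,\mu)\quad\text{for all }v\in L\text{ with }\norm v\le K_j\mu r,\]
then $U$ gains $\mu r$ on $B$.
\end{proposition}

We argue by downward induction on $j$. If $j<n$, put $K_*=K_{j+1}$ and take $c,\delta$ from Lemma~\ref{lem:slab} for $\Gamma=\Gamma_{j+1}$. If $j=n$, put $K_*=c=1$ and $\delta=1/10$. Define, in this order,
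\begin{gather*}
\eps=\min\Big\{\delta,\frac1{8cK_*}\Big\},\qquad E=\frac{80}\eps,\qquad\Theta=64K_*(3E+2),\\
K=12K_*\Theta\Big(1+\frac1\delta\Big),\qquad A=\frac K\eps,\qquad F=2cK.
\end{gather*}
Note that $F\ge200\Theta$. If $j<n$, let $\Delta$ and $\Omega$ be the systems attached to $\Gamma_{j+1}$ and these constants, and put $\Gamma^0=\Gamma_C\cap\cR\Delta\cap\Omega$. If $j=n$, put $\Gamma^0=\Gamma_C$. In both cases let $\Gamma^{i+1}=\cR\Gamma^i$ and $\Gamma_j=\Gamma^3$. The constant $K_j$ is chosen below. Fix $L$ and $\mu$.

The first lemma is the only place where the induction hypothesis is used.

\begin{lemma}\label{lem:pass}
Let $j<n$, $x\in\Rn$, $U\in\cQ$ and $0<g\le2A\mu\rho_0$. Suppose that for each $\rho\in(0,\rho_0]$ there is $w$ with $\dist(w,L)\ge4K_*g$ such that $U+v\in_g\Delta((x,\rho),\mu)$ for $v=\pm w$ and for all $v\in L$ with $\norm v\le2\norm w$. Then $U$ gains $g$ on $(x,\rho)$ for some $\rho\in[gt/4,\rho_0]$.
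\end{lemma}
\begin{proof}
Write $\Sigma=\Gamma_{j+1}^\sharp$. Fix $\rho$ and put $L^+=L+\R w$. A vector $v\in L^+$ with $\norm v\le2K_*g$ has the form $sw+u$ with $|s|\le1/2$, $u\in L$ and $\norm u\le\norm w$. It is the midpoint of $2sw$ and $2u$. By convexity there are therefore $\nu_v\ge A\mu$ and
\[Z_v\in\cR\Sigma((x,\rho),\nu_v)\quad\text{with}\quad\norm{Z_v-U-v}_{(x,\rho)}\le g.\]

Call $\rho$ \emph{heavy} if $U\in_g\cR\Sigma((x,\rho),\nu)$ for some $\nu\ge g/(2\rho)$. Then $\rho_0$ is heavy. No $\rho<gt/2$ is heavy, because units in $\Sigma$ are at most $1/t$. Hence some $\rho\in[gt/4,\rho_0/2]$ is not heavy while $2\rho$ is. Put $B=(x,\rho)$ and $\bar\mu=g/\rho$. Since $\rho$ is not heavy, averaging $Z_v$ and $Z_{-v}$ shows that $\nu_v<\bar\mu$ for all $v$.

We claim that $U\in_{2g}\Sigma(B,\nu)$ for some $\nu\in[\bar\mu/4,\bar\mu]$. This is clear if $\nu_0\ge\bar\mu/4$. Otherwise, since $2\rho$ is heavy, taking a follower gives $\nu^*\ge\bar\mu/4$ and $Z^*\in\Sigma(B,\nu^*)$ with $\norm{Z^*-U}_B\le g+4\nu^*\rho$. The convex combination of $(Z_0,\nu_0)$ and $(Z^*,\nu^*)$ with unit $\bar\mu/4$ puts weight at most $\bar\mu/(4\nu^*)$ on $Z^*$. This proves the claim.

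Now let $v\in L^+$ with $\norm v\le K_*g=K_*\bar\mu\rho$. Averaging the element just found with $Z_{2v}$ gives $U+v\in_{2g}\Sigma(B,\nu)$ for some $\nu\in[\bar\mu/8,\bar\mu]$. By convexity in the unit, $\Sigma(B,\nu)\subseteq\Gamma_{j+1}(B,\bar\mu)$. The induction hypothesis shows that $U$ gains $\bar\mu\rho=g$ on $B$.
\end{proof}

Call $U$ \emph{free on $B$} if $U+u\in_{E\mu r}\Gamma^0(B,\mu)$ for all $u\in L$ with $\norm u\le F\mu r$. Call $U$ \emph{passable on $B$} if there is $\rho_1>0$ such that, for each $x\in B$, $U$ gains $0$ on some $(x,\rho)$ with $\rho_1\le\rho\le\eps r$. For $j<n$, taking followers shows that
\begin{equation}\label{eq:down}
U\in_{E\mu r}\Gamma^0(B,\mu)\ \Longrightarrow\ U\in_{(3E+2)\mu r}\Delta(\tilde B,\mu)\ \text{ for every successor }\tilde B.
\end{equation}

\begin{lemma}\label{lem:boost}
Let $U$ be free on $B$ and $\norm W_B\le\Theta\mu r$. Suppose that $U+W+u$ is passable on $B$ for all $u\in L$ with $\norm u\le9\Theta\mu r$. Then $U$ gains $2\Theta\mu r$ on $B$.
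\end{lemma}
\begin{proof}
It suffices to show that $U+W$ gains $3\Theta\mu r$. Let $a,T$ be as in the definition of gain. There is a unit vector $e$, lying in $L$ or in $L^\perp$, with $\ip e{z(T)-q}\ge r/2$.

\textbf{Case 1:} $e\in L$. Apply Lemma~\ref{lem:gain}(iii) to $U+W+u$ with $u=9\Theta\mu re$. Since $\norm{x_l-z(T)}\le\eps r\le r/8$, we have $\ip u{x_l-q}\ge3\Theta\mu r^2$, as required.

\textbf{Case 2:} $e\in L^\perp$, so that $j<n$. Put $g=K\mu r/(4K_*)$. Apply Lemma~\ref{lem:slab} to an element of $\Gamma^0(B,\mu)$ within $E\mu r$ of $U$, and let $I$ be the resulting interval. Let $x\in B$ with $\ip e{x-q}\in rI$, let $\rho\le\eps r$, and take $w$ from~\eqref{eq:slab}. Then $\dist(w,L)\ge4K_*g$ and $2\norm w\le F\mu r$. Both $c\eps K$ and $3E+2$ are at most $K/(8K_*)$. So \eqref{eq:slab}, freeness and~\eqref{eq:down} verify the hypothesis of Lemma~\ref{lem:pass} with $\rho_0=\eps r$. Hence $U+W$ gains $g-3\Theta\mu r=3\Theta\mu r/\delta$ on some $(x,\rho)$ with $gt/4\le\rho\le\eps r$.

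Apply Lemma~\ref{lem:gain}(iii) to $U+W$, using these balls at such points $x$ and passability elsewhere. The numbers $\ip e{x_k-q}$ go from $0$ to more than $r/4$, with increments at most $\rho(x_k)\le\eps r$. So the radii $\rho(x_k)$ with $\ip e{x_k-q}\in rI$ add up to at least $(2\delta-\eps)r\ge\delta r$. These indices contribute at least $3\Theta\mu r^2$.
\end{proof}

\begin{lemma}\label{lem:onesided}
Let $U$ be free on $B$ and $U+W\in_{E\mu r}\Gamma^0(B,\mu)$, where
\[\nabla W(q)\in L^\perp,\qquad\norm{\nabla W(q)}\ge\max\{\Theta\mu r,\,4r|\lambda(W)|\}.\]
Then $U$ gains $2\Theta\mu r$ on $B$.
\end{lemma}
\begin{proof}
Necessarily $j<n$. By convexity we may scale $W$ down so that $\norm{\nabla W(q)}=\Theta\mu r$. Let $u\in L$ with $\norm u\le9\Theta\mu r$. By Lemma~\ref{lem:boost}, it suffices to show that $Y=U+W/4+u$ is passable.

Put $g=\Theta\mu r/(32K_*)=2(3E+2)\mu r$. For $x\in B$ and $\rho\le\eps r$, the vector $w=\nabla W(x)/4$ satisfies
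\[\dist(w,L)\ge\tfrac3{16}\Theta\mu r\ge4K_*g,\quad\norm w\le\tfrac12\Theta\mu r,\quad\norm{W/4-w}_{(x,\rho)}\le\tfrac1{16}\eps\Theta\mu r\le g/2.\]
By~\eqref{eq:down} and convexity, $U+sW+v\in_{g/2}\Delta((x,\rho),\mu)$ for $s\in[0,1/2]$ and $v\in L$ with $\norm v\le F\mu r/2$. The values $s=1/2$, $0$ and $1/4$ give the hypotheses of Lemma~\ref{lem:pass} on $Y+w$, $Y-w$ and $Y+v$, respectively. That lemma, with $\rho_0=\eps r$, shows that $Y$ is passable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ind}]
Put $\kappa=2(80+9\Theta)$, $R=200(F+\kappa)$ and $K_j=2R+20$. Let $B_0=(q_0,r_0)$ and $U_0$ satisfy the hypothesis. To lighten the notation, we measure lengths in multiples of $r_0$, and we measure elements of $\cQ$ from $U_0$ in multiples of $\mu r_0^2$. Thus we write $r_0=\mu=1$ and $U_0=0$.

Let $P$ be the orthogonal projection onto $L$. For a successor $B$ of $B_0$ and $v\in L$, let $\cT^i_d(B,v)$ be the convex set of all $U\in\Gamma^i(B,1)$ with $P\nabla U(q)=v$ and
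\begin{equation}\label{eq:tube}
\dist(\nabla U(q),L)\le d,\qquad-d\le\lambda(U)\le d/\sqrt r.
\end{equation}

\textbf{Step 1:} \emph{$\cT^2_{20}(B,v)\ne\varnothing$ if $\norm v\le2R$.} The set $S$ of $v\in L$ for which it is nonempty is convex. Taking followers of the elements given by the hypothesis shows that each point of $L$ of norm at most $K_j$ is within $17$ of $S$. If $v\notin S$ and $\norm v\le2R$, then separation gives a unit vector $e\in L$ with $\dist(v+20e,S)\ge20$, a contradiction.

This lets us \emph{steer} an element of $\cT^1_{80}(B,v_1)$ into $\cT^1_{80}(B,v_2)$ whenever $\norm{v_2}\le R$. If $v_2\neq v_1$, let $e$ be the direction of $v_2-v_1$, and form a convex combination with an element of $\cT^2_{20}(B,v_2+Re)$. The weight of the latter is at most $\norm{v_2-v_1}/R$.

\textbf{Step 2:} \emph{States.} Order the pairs $(B,v)$ by declaring $(\tilde B,\tilde v)\preceq(B,v)$ if
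\[\norm{\tilde q-q}\le2(r-\tilde r),\qquad\norm{\tilde v-v}\le\kappa(\sqrt r-\sqrt{\tilde r}).\]
This relation is transitive. We consider only pairs below $(B_0,0)$, so $\norm v\le\kappa$. A \emph{state} at $(B,v)$ is an element $U\in\cT^1_{80}(B,v)$ such that, for each $(\tilde B,\tilde v)\preceq(B,v)$, the set $\cT^1_{80}(\tilde B,\tilde v)$ has an element with $\lambda\ge\lambda(U)-2$. States have three properties.

(a) \emph{Every $U\in\cT^2_{20}(B,v)$ is a state.} A follower $\tilde U\in\Gamma^1(\tilde B,1)$ satisfies $\norm{\nabla\tilde U(\tilde q)-\nabla U(q)}\le41\sqrt r$ and $\lambda(\tilde U)\ge\lambda(U)-1$, and it satisfies~\eqref{eq:tube} at $\tilde B$ with $d=80$. Steering it to $\tilde v$ takes a weight $s\le2\kappa\sqrt r/R$. The result has
\[\lambda\ge\lambda(U)-1-s(\lambda(U)+20)\ge\lambda(U)-1-80\kappa/R\ge\lambda(U)-2.\]

(b) \emph{If $U$ is a state at $(B,v)$, then each $(\tilde B,\tilde v)\preceq(B,v)$ has a state with $\lambda\ge\lambda(U)-2$.} There is some state at $(\tilde B,\tilde v)$ by (a). If its $\lambda$ is too small, then by convexity $\cT^1_{80}(\tilde B,\tilde v)$ has an element with $\lambda=\lambda(U)-2$. By transitivity this element is a state.

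(c) \emph{If $U$ is a state at $(B,v)$, then $U+u\in_r\Gamma^1(B,1)$ for $u\in L$ with $\norm u\le Fr$.} Indeed, steer $U$ to $v+u$. The weight is at most $Fr/R$, so by~\eqref{eq:tube} the result is within $200Fr/R\le r$ of $U+u$. In particular, $U$ is free on $B$.

\textbf{Step 3:} \emph{Every state with radius $r=\eps^k$ gains $2\Theta r$.} For large $k$ this follows from Lemma~\ref{lem:gain}(ii). Assume it for $k+1$, and let $U$ be a state at $(B,v)$ with $r=\eps^k$. By (c) and Lemma~\ref{lem:boost}, it suffices to show that $Y=U+u$ is passable for $u\in L$ with $\norm u\le9\Theta r$.

Let $x\in B$, $\tilde r=\eps r$, $\tilde B=(x,\tilde r)$ and $\tilde v=P\nabla Y(x)$. Since $\norm{\tilde v-v}\le(80+9\Theta)\sqrt r$, we have $(\tilde B,\tilde v)\preceq(B,v)$. Take a state $\tilde U$ there as in (b), and put $W=\tilde U-Y$. Then $\nabla W(x)\in L^\perp$ and $\lambda(W)\ge-2$. Let $\lambda^+=\max\{\lambda(W),0\}$.

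Suppose first that $\norm{\nabla W(x)}\le(\lambda^+/4+\Theta)\tilde r$. For $\tilde r/2\le\norm{y-x}\le\tilde r$ we get
\[W(y)-W(x)=\ip{\nabla W(x)}{y-x}+\tfrac12\lambda(W)\norm{y-x}^2\ge-(\Theta+1)\tilde r^2.\]
As $\tilde U$ gains $2\Theta\tilde r$ on $\tilde B$, it follows that $Y$ gains $0$ on $\tilde B$.

Otherwise put $\rho=\tilde r/16$, so that $E\rho=5r$ and $\norm{\nabla W(x)}\ge\max\{\Theta\rho,4\rho|\lambda(W)|\}$. Taking followers of the elements given by (c) shows that $Y$ is free on $(x,\rho)$. Taking a follower of $\tilde U$ shows that $Y+W\in_{E\rho}\Gamma^0((x,\rho),1)$. By Lemma~\ref{lem:onesided}, $Y$ gains $0$ on $(x,\rho)$. Thus $Y$ is passable.

Finally, a state $U$ at $(B_0,0)$ has $\norm U_{B_0}\le160$ and gains $2\Theta$. Hence $U_0=0$ gains $2\Theta-160\ge1$ on $B_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circ}]
By Lemma~\ref{lem:systems}, there is $t_0$ such that for $t<t_0$ every ball has a unit at which $\cR\Gamma_0$ is nonempty. As $\Gamma_0\subseteq\Gamma_C$, the values of $C(t,\cdot)$ are then nonempty, which settles the case of constant $z$.

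Otherwise let $r>0$ be the diameter of the image of $z$. Extend $z$ and $h$ periodically and add $\eps_0\norm{\dot z}$ to $h$, so that~\eqref{eq:slack} holds. Choose $\mu$ and $U\in\cR\Gamma_0((z(0),r),\mu)$. For each $x$ on the curve, $U\in_{2\mu r}\Gamma_0((x,r/4),\mu)$. By Proposition~\ref{prop:ind} with $j=0$, $U$ gains $0$ on $(x,r/4)$. The curve leaves each such ball, so there are times $b_k\to\infty$ with
\[\int_0^{b_k}(h+\eps_0\norm{\dot z})\ge U(z(b_k))-U(z(0)).\]
The right side is bounded. Hence $\int_0^1(h+\eps_0\norm{\dot z})\ge0$, and we let $\eps_0\downarrow0$.
\end{proof}

\section{Functions with a common minimizer}\label{sec:main}
In this section $f_1,\dots,f_m:\Rn\to[0,\infty]$ are proper, lsc and definable. Fix $\ell>0$ and $\theta\in(0,1)$. For $u\in\partial f_i(x)$ and $\gamma\ge0$, call the step $(x,u,\gamma)$ \emph{short} if
\begin{equation}\label{eq:short}
\big[\,\norm u^2\le2\ell f_i(x)\text{ and }\gamma\le\theta/\ell\,\big]\quad\text{or}\quad\big[\,\norm u\le\ell\text{ and }\gamma\norm u^2\le\theta f_i(x)\,\big].
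\end{equation}
A \emph{weighted subgradient curve} is a locally absolutely continuous $x(\cdot)$ with
\[-\dot x(\tau)\in\sum_iw_i(\tau)\,\partial f_i(x(\tau))\quad\text{a.e.,}\]
where the $w_i\ge0$ are locally integrable. Terms with $w_i(\tau)=0$ are omitted from such sums.

\begin{theorem}\label{thm:lyap}
Let $X$ be a closed ball and $\bar x\in X$. There are $\eta\in(0,1)$ and a $(1/\eta)$-Lipschitz $V:\Rn\to\R$ with
\begin{equation}\label{eq:growth}
V(\bar x)=0,\qquad V(x)\ge\tfrac12\norm{x-\bar x}^2\quad\text{if }\norm{x-\bar x}\le\eta,
\end{equation}
such that the following hold. Here $\chi_\eta(s)=s$ for $s<\eta$ and $\chi_\eta(s)=-1/\eta$ otherwise.

\emph{(i)} If $x\in X$, $u\in\partial f_i(x)$, $f_i(x)\le1$, $\gamma\ge0$ and $\gamma\norm u\le\eta$, then
\[V(x)\le V(x+\gamma u)-\gamma\chi_\eta(f_i(x))-\tfrac12\gamma^2\norm u^2.\]

\emph{(ii)} If moreover $f_i(x)<\eta$ and $(x,u,\gamma)$ is short, then $V(x-\gamma u)\le V(x)-\gamma f_i(x)$.

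\emph{(iii)} If $x:[a,b]\to X$ is a weighted subgradient curve with $f_i(x(\tau))\le1$ whenever $w_i(\tau)>0$, then $V(x(b))\le V(x(a))-\int_a^b\sum_iw_i\,\chi_\eta(f_i(x))$.
\end{theorem}
\begin{proof}
Add the indicator function of $\{\bar x\}$ to the family. Then (i) contains the inequality in~\eqref{eq:growth}. Let $X_1$ be the closed unit neighborhood of $X$, and put $C(t,z)=\Rn$ for $z\notin X_1$. For $z\in X_1$, let $C(t,z)$ be the set of $\zeta$ with $\norm\zeta\le1/t$ such that, for all $i,x,u,\gamma$ as in (i) with $\eta=t$,
\begin{align}
\ip\zeta u&\ge\chi_t(f_i(x))+\gamma\norm u^2&&\text{if }z=x+\gamma u,\label{eq:C1}\\
\ip\zeta u&\ge f_i(x)&&\text{if }z=x-\gamma u,\ f_i(x)<t\text{ and }(x,u,\gamma)\text{ is short}.\label{eq:C2}
\end{align}
This mapping is definable with convex values.

Let $z$ be a definable curve in $X_1$. Then $\norm{z'}\le1/t$ by Lemma~\ref{lem:negl}. By definable selection, it suffices to check \eqref{eq:C1} and \eqref{eq:C2} for $\zeta=z'$ along definable curves $x,u,\gamma$ with $i$ fixed. Put $f=f_i\circ x$ and $d=\gamma\norm u\le t$. If $z=x\pm\gamma u$, Fact~\ref{fact:chain} gives
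\[\ip{z'}u=f'\pm\norm ud'.\]
Lemma~\ref{lem:negl} gives $f'\ge\chi_t(f)$ and $d'\ge d$. This proves~\eqref{eq:C1}, and also \eqref{eq:C2} when $d=0$.

In the remaining case of~\eqref{eq:C2} we have $0<f<t$. Put $\beta=\gamma\norm u^2/f$. Under the first alternative in~\eqref{eq:short} we have $\beta\le2\theta$, $\beta/\gamma\le2\ell$ and $d^2=\gamma\beta f$. Under the second we have $\beta\le\theta$ and $d=\beta f/\norm u$. Accordingly,
\[\norm ud'=\frac\beta2f'+\frac f2\Big(\beta'+\frac\beta\gamma\gamma'\Big)\qquad\text{or}\qquad\norm ud'=\beta f'+f\Big(\beta'-\beta\frac{\norm u'}{\norm u}\Big).\]
In both cases $\norm ud'\le\theta f'+\mu f$ with $\mu$ negligible. So $\ip{z'}u\ge(1-\theta)f'-\mu f\ge f$ by Lemma~\ref{lem:negl}(ii).

Thus Theorem~\ref{thm:circ} applies. Fix $\eta<t_0$ so small that $C(\eta,\cdot)$ has nonempty values, and put $\sigma(z,v)=\sup\{\ip\zeta v:\zeta\in C(\eta,z)\}$. This function is Borel, and $|\sigma(z,v)|\le\norm v/\eta$ for $z\in X_1$. As in Rockafellar's integration of cyclically monotone mappings~\cite{Roc}, let $V(x)$ be the infimum of $\int\sigma(z,\dot z)$ over absolutely continuous curves in $X_1$ from $\bar x$ to $x$. Closed curves have nonnegative integral, so $V$ is finite and $V(\bar x)=0$. By concatenation,
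\[V(z(b))-V(z(a))\le\int_a^b\sigma(z,\dot z)\]
for every such curve in $X_1$, whatever its endpoints. Hence $V$ is $(1/\eta)$-Lipschitz, and it extends to $\Rn$ with the same constant. Parts (i) and (ii) follow by integrating \eqref{eq:C1} and \eqref{eq:C2} along segments. Part (iii) follows from \eqref{eq:C1} with $\gamma=0$.
\end{proof}

We consider sequences in which each step uses an arbitrary index $i=i_k$ and is of one of three types:
\begin{itemize}
\item[(P)] $x_{k+1}$ minimizes $f_i+\frac1{2\gamma_k}\norm{\cdot-x_k}^2$, where $\gamma_k>0$;
\item[(G)] $\nabla f_i$ is $\ell$-Lipschitz near $\bar x$, and $x_{k+1}=x_k-\gamma_k\nabla f_i(x_k)$ with $0\le\gamma_k\le\theta/\ell$;
\item[(S)] $f_i$ is $\ell$-Lipschitz near $\bar x$, and $x_{k+1}=x_k-\gamma_ku_k$ with $u_k\in\partial f_i(x_k)$, $\gamma_k\ge0$ and $\gamma_k\norm{u_k}^2\le\theta f_i(x_k)$.
\end{itemize}
Put $y_k=x_{k+1}$ for type (P), and $y_k=x_k$ otherwise.

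\begin{theorem}\label{thm:conv}
Suppose that each $f_i$ vanishes at $\bar x$ and is continuous at $\bar x$ relative to $\dom f_i$. Then there are $r_0,M>0$ with the following properties.

\emph{(i)} Every sequence as above with $\norm{x_0-\bar x}\le r_0$ converges to a point $x^*$, and
\[\sup_k\norm{x_k-\bar x}^2+\sum_k\big(\gamma_kf_{i_k}(y_k)+\norm{x_{k+1}-x_k}^2\big)\le M\norm{x_0-\bar x}.\]
Moreover, $f_i(x^*)=0$ whenever $\sum_{k:\,i_k=i}\gamma_k=\infty$.

\emph{(ii)} Every weighted subgradient curve on $[0,\infty)$ with $\norm{x(0)-\bar x}\le r_0$ satisfies $\norm{x(\tau)-\bar x}^2\le M\norm{x(0)-\bar x}$ and converges to a point $x^*$. Moreover, $f_i(x^*)=0$ whenever $\int_0^\infty w_i=\infty$.
\end{theorem}
\begin{proof}
Let $X$ be the closed unit ball around $\bar x$, and take $V,\eta$ from Theorem~\ref{thm:lyap}.

(i) Each step has the form $x_{k+1}=x_k-\gamma_ku_k$ with $u_k\in\partial f_i(y_k)$. Its length $d_k$ is uniformly small when $x_k$ is near $\bar x$. For (P) we have $d_k\le\norm{x_k-\bar x}$, and for (G) we use $\nabla f_i(\bar x)=0$. For (S), a nonzero step has $d_k\le f_i(x_k)/\norm{u_k}\le\psi(f_i(x_k))$, where $\psi$ is a concave desingularizing function of $f_i$ (see~\cite{BDLS} or Theorem~\ref{thm:KL}). Steps (G) and (S) are short near $\bar x$, since the descent lemma and $f_i\ge0$ give $\norm{\nabla f_i}^2\le2\ell f_i$ in case (G). Short steps satisfy $d_k^2\le2\gamma_kf_i(y_k)$.

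Hence there is $r\in(0,\eta/2)$ such that $\norm{x_k-\bar x}\le r$ implies $d_k\le\eta/2$, $f_i(y_k)<\eta$ and
\[V(x_{k+1})\le V(x_k)-\tfrac13\big(\gamma_kf_i(y_k)+d_k^2\big).\]
Take $r_0=\eta r^2/4$, so that $V(x_0)\le\norm{x_0-\bar x}/\eta\le r^2/4$. By induction and~\eqref{eq:growth}, all $x_k$ stay within $r$ of $\bar x$, and the stated bound follows.

Let $x^*$ be a cluster point. Apply Theorem~\ref{thm:lyap} with the same $X$ and with $x^*$ in place of $\bar x$, obtaining $V_*$ and $\eta_*$. For large $k$ we have $d_k\le\eta_*$. Such a step does not increase $V_*$ if $f_i(y_k)<\eta_*$. The remaining steps have summable $\gamma_k$, and each increases $V_*$ by at most a constant times $\gamma_k$. For (P) this is Theorem~\ref{thm:lyap}(i), and for (G) and (S) it holds because $V_*$ is Lipschitz and $u_k$ is bounded. Therefore $V_*(x_k)$ converges, and $V_*$ vanishes at all cluster points. These form a connected set because $d_k\to0$, and $x^*$ is an isolated zero of $V_*$. So $x_k\to x^*$. The last assertion follows from $\sum_k\gamma_kf_{i_k}(y_k)<\infty$ and lower semicontinuity.

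(ii) We may assume that $r$ was chosen so that $f_i<\eta$ at all points of $\dom f_i$ within $r$ of $\bar x$. By Theorem~\ref{thm:lyap}(iii) and~\eqref{eq:growth}, the curve never reaches distance $r$ from $\bar x$, the stated bound holds, and $\int_0^\infty\sum_iw_if_i(x)<\infty$. Thus $w_i$ is integrable over the times at which $f_i(x)\ge\eta_*$. So $V_*(x(\tau))$ converges, and we conclude as before.
\end{proof}

Taking indicator functions and $\gamma_k=1$ gives the following.

\begin{corollary}\label{cor:proj}
Let $X_1,\dots,X_m$ be closed definable sets with a common point $\bar x$. Every sequence of projections onto them, taken in any order and started near enough to $\bar x$, converges. The limit lies in each set that is used infinitely often. In particular, any sequence of projections with a cluster point in $\bigcap_iX_i$ converges.
\end{corollary}

\begin{remark}
Finite length cannot be added to the conclusion. For alternating projections between the line $y=0$ and the parabola $y=x^2$, the abscissas satisfy $a_k=a_{k+1}+2a_{k+1}^3$. So $a_k$ is of order $k^{-1/2}$, and the steps are of order $1/k$.
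\end{remark}

We turn to the KL property of the sum. The next proof does not use Theorem~\ref{thm:circ}. It resembles the two-parameter arguments used for Thom's condition~\cite{Loi}.

\begin{theorem}\label{thm:KL}
Let $X$ be a closed ball. There are $\eta>0$ and a concave definable $\psi\in\mathcal K_\infty$ with the following property. Let $x\in X$ and $I\subseteq\{1,\dots,m\}$. For $j\in I$ let $f_j(x)<\eta$, $u_j\in\partial f_j(x)$ and $w_j\ge0$. Then
\[\psi'(f_i(x))\,\Big\lVert\sum_{j\in I}w_ju_j\Big\rVert\ge w_i\quad\text{for every }i\in I\text{ with }f_i(x)>0.\]
\end{theorem}
\begin{proof}
Since finitely many functions $\psi$ can be added, we may fix $I$ and $i$, and assume $w_i=1$. Let $\Lambda(t,s)$ be the infimum of $\norm{\sum_jw_ju_j}$ over all such data with $f_i(x)=t$ and $f_j(x)\le s$ for $j\in I$. It is nonincreasing in $s$. If for some $s>0$ there are no such data for small $t$, there is nothing to prove.

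Otherwise, choose data definably in $(t,s)$ with $\norm{\sum_jw_ju_j}\le\Lambda(t,s)+t$. Put $g_j(t,s)=f_j(x(t,s))$ and $\bar g_j(s)=g_j(0^+,s)\in[0,s]$. For small $s$, each $\bar g_j$ is either identically zero or $C^1$ with positive derivative. By Lemma~\ref{lem:box}, there is an open interval of such $s$ on which each $|g_j(t,s)-\bar g_j(s)|$ is defined and monotone in $s$ for all small $t$. On a smaller interval these differences are therefore bounded by one germ $\omega>0$ with $\omega(0^+)=0$.

Pick $s_0$ inside that interval, and follow the data along $s=s_0+\sqrt{\omega(t)}$. Along the resulting definable curve $x$, each $f_j\circ x$ tends to $\bar g_j(s_0)$ and is at least $\bar g_j(s_0)$. So $(f_j\circ x)'\ge0$, while $(f_i\circ x)'=1$. By Fact~\ref{fact:chain},
\[1\le\Big\langle\sum_jw_ju_j,x'\Big\rangle\le(\Lambda(t,s_0)+t)\norm{x'}.\]
As $\norm{x'}$ is negligible, $t\norm{x'}\le1/2$, and some germ $\psi$ with $\psi(0^+)=0$ has $\psi'\ge2\norm{x'}+1/\sqrt t$. Then $\psi'(t)\Lambda(t,s_0)\ge1$ for small $t$, and $\psi$ is concave near $0$ because $\psi'\to\infty$. Take $\eta\le s_0$ small and extend $\psi$ affinely.
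\end{proof}

\begin{corollary}\label{cor:sum}
Let $g_1,\dots,g_m:\Rn\to\R_+$ be locally Lipschitz and definable, with $g_i(\bar x)=0$. There are a neighborhood $U$ of $\bar x$ and a concave $\psi\in\mathcal K_\infty$ with the following property. For all unbounded concave $\varphi_i\in\Phi_\infty$, definable or not, $f=\sum_i\varphi_i^{-1}\circ g_i$ has the generalized concave KL property at $\bar x$ with respect to $U$, $\infty$ and
\[\varphi(t)=\int_0^t\max_{1\le i\le m}(\psi\circ\varphi_i)'_-\Big(\frac sm\Big)\,ds.\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:KL} to the $g_i$ on a ball $X$ around $\bar x$, and choose $U\subseteq X$ on which all $g_i<\eta$. The integrand is positive and nonincreasing, and $\varphi(t)\le m\sum_i\psi(\varphi_i(t/m))$. So $\varphi\in\Phi_\infty$ is concave, and $\varphi'_-$ dominates the integrand.

Let $x\in U$ with $f(x)>0$, and let $u\in\partial f(x)$. Choose $i$ with $s=\varphi_i^{-1}(g_i(x))\ge f(x)/m$. The functions $\varphi_j^{-1}$ are convex and increasing. By the chain and sum rules~\cite[Theorem 10.49, Corollary 10.9]{RW}, $u=\sum_jw_ju_j$ with $u_j\in\partial g_j(x)$, $w_j\ge0$ and $w_i\ge1/(\varphi_i)'_-(s)$. Hence
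\[\varphi'_-(f(x))\norm u\ge(\varphi_i)'_-(s)\,\psi'(g_i(x))\norm u\ge(\varphi_i)'_-(s)\,w_i\ge1.\qedhere\]
\end{proof}

We close with two examples. The first shows that $\psi$ cannot be replaced by a constant factor.

\begin{example}
Let $g_{1}(x,y)=|y-x^2|$ and $g_2(x,y)=|y+x^2|$, and let $\varphi_1=\varphi_2$ equal $(-\ln t)^{-1/2}$ near $0$. Each $\varphi_i$ desingularizes the summand $\exp(-1/g_i^2)$ at the origin. For small $x>0$ the sum satisfies $f(x,0)=2\exp(-1/x^4)$, and $\nabla f(x,0)$ is horizontal. Integrating the KL inequality along the axis shows that every concave desingularizing function of $f$ is at least $(\ln(2/t))^{-1/4}$ near $0$. So the formula of~\cite{WW}, which reads $\frac2\alpha(\ln(2/t))^{-1/2}$ here, does not extend to this sum for any $\alpha$. Corollary~\ref{cor:sum} applies.
\end{example}

\begin{example}\label{ex:rough}
In $\R^3$ let $\bar x=(1,0,0)$, and let $X_1,X_2,X_3$ be the closures of
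\[\{z=0\},\qquad\{z=e^{-1/y},\ y>0\},\qquad\{z=e^{-x/y},\ x>\tfrac12,\ y>0\}.\]
They are definable in the real exponential field, which is o-minimal~\cite{Wil}, so Theorem~\ref{thm:lyap} and Corollary~\ref{cor:proj} apply. However, no function $V$ with Lipschitz gradient and a strict local minimum at $\bar x$ is nonincreasing under all three projections near $\bar x$.
\end{example}
\begin{proof}
A smooth point of $X_i$ is the projection of nearby points on both sides of $X_i$. So $\nabla V$ is tangent to the three surfaces. Tangency to $X_1$ gives $V_z=O(|z|)$. Tangency to $X_2$ means $V_z=zV_y/y^2$, so $V_y=O(y^2)$ on $X_2$. The same bound holds on $X_3$, whose height differs from that of $X_2$ by $O(e^{-1/(2y)})$. Tangency to $X_3$ means $V_z=z(xV_y/y^2-V_x/y)$, so $V_x=O(y)$ on $X_3$. Letting $y\downarrow0$ shows that $V$ is constant on the $x$-axis near $\bar x$.
\end{proof}

\section{Conclusion}\label{sec:concl}
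At a common minimizer, definability in one o-minimal structure can take the place of the regularity condition~\eqref{eq:reg}. It yields a sum rule for general desingularizing functions, and a Lyapunov function that gives local convergence whatever the order or the weights of the summands. Three questions remain open here.
\begin{itemize}
\item Steps (G) and (S) require $\theta<1$, whereas $\theta<2$ suffices for convex functions. Does the larger range work in every o-minimal structure?
\item Theorem~\ref{thm:conv} gives no rate for the iterates. Can a rate for cyclic orders be expressed through the exact modulus of~\cite{WWmod}?
\item Can $V$ be chosen $C^1$, or definable in an o-minimal expansion of the given structure?
\end{itemize}

\appendix
\section{Supplementary lemmas}
A \emph{box} is a set $(0,t_1)\times I$, where $t_1>0$ and $I$ is a nonempty bounded open interval.

\begin{lemma}\label{lem:box}
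A definable subset of a box contains a box if the lengths of its fibers over small $t$ are bounded away from zero. If a box is covered by finitely many definable sets, then one of them contains a box. A definable function on a box is $C^1$, and monotone in the second variable, on a smaller box.
\end{lemma}
\begin{proof}
In a cell decomposition of the first set, some band over an interval $(0,t_1)$ has width bounded away from zero. Its two boundary functions have distinct limits at $0$, so it contains a box. The second claim follows because fiber lengths have limits. For the third, partition the box into $C^1$ cells and then by the sign of the partial derivative.
\end{proof}

\begin{lemma}\label{lem:unif}
Let $J(t,y)\subseteq(0,\infty)$, $y\in Y(t)\neq\varnothing$, be a definable family of intervals. Suppose that for each definable curve $y\in Y$ we have $\mu\in J(t,y)$ for large negligible $\mu$. Then $\mu\in\bigcap_{y\in Y(t)}J(t,y)$ for large negligible $\mu$.
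\end{lemma}
\begin{proof}
Put $M(t)=\sup_y\inf J(t,y)\in[0,\infty]$. If $M$ is infinite or not negligible, then $\nu=\min\{M/2,1/t\}$ is not negligible, and some definable curve $y$ has $\inf J(t,y)>\nu$. This contradicts the hypothesis. Now let $\mu>M$ be negligible. If $\mu\notin J(t,y)$ along a definable curve $y$, then $J(t,y)\subseteq(0,\mu)$, which is again impossible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slab}]
For the moment treat $A,K,\eps,c$ as variables. For $x\in B$ and $0<\rho\le\eps r$, the pairs $(U,\mu)$ for which some $w$ satisfies~\eqref{eq:slab} form a convex set. For fixed $U$, let $J(x,\rho)$ be the interval of such $\mu$. Let $s\in[0,1/4]$, and consider the pairs $(x,\rho)$ with $\ip e{x-q}=sr$. Call $s$
\begin{itemize}
\item \emph{$\mu$-good} if $\mu\in J(x,\rho)$ for all these pairs;
\item \emph{$\nu$-low} if $J(x,\rho)\cap(0,\nu]=\varnothing$ for one of them;
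\item \emph{$\nu$-high} if $J(x,\rho)\cap[\nu,\infty)=\varnothing$ for one of them.
\end{itemize}
A point that is not $\mu$-good is $\mu$-low or $\mu$-high. For each of the last two notions, choose witnesses $(x,\rho)$ definably in all the variables.

There is an integer $N$, independent of all the variables, with two properties. The set of good points has at most $N$ components. Apart from finitely many points, the domain of each witness, as a function of $s$, splits into at most $N$ intervals on which the coordinates of $((x-q)/r,\rho/(\eps r))$ are $C^1$ and monotone. Now fix
\[\delta=\frac1{20N},\qquad\delta_0=\frac1{16(n+3)},\qquad c=\frac{4N(n+1)}{\delta_0}.\]
The coordinates just mentioned lie in $[-1,1]$. By Markov's inequality, the witnesses satisfy
\begin{equation}\label{eq:slope}
\norm{\partial_sx}\le cr,\qquad|\partial_s\rho|\le c\eps r
\end{equation}
outside a set of $s$ of length at most $\delta_0/2$.

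For each $(t,B)$, let $\Omega$ be the convex hull of the pairs $(U,\mu)$ such that, for every $e$, the points that are not $\mu$-good have total length at most $2\delta_0$. By Carath\'eodory's theorem, each element of $\Omega$ is a combination of $n+3$ such pairs, so $\Omega$ is definable. A point that is good for all these pairs is good for the combination. The good set of the combination thus has length at least $1/8$ and contains a closed interval of length $2\delta$. It remains to show that $\Omega$ is universal.

Let $U$ be the velocity of a definable curve of balls $B$. Let $e$ be a definable curve of unit vectors and $\nu>0$ a germ. Suppose that the $\nu$-low points, or the $\nu$-high points, have total length greater than $\delta_0$, with witnesses $x(t,s),\rho(t,s)$. We claim that there is a negligible $\mu$, exceeding any prescribed negligible germ, such that
\begin{equation}\label{eq:claim}
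\mu(t)\in J\big(x(t,s),\rho(t,s)\big)\quad\text{for all }(t,s)\text{ in some box.}
\end{equation}

By Lemma~\ref{lem:box}, there is a box on which the witnesses are $C^1$, \eqref{eq:slope} holds, and
\[D(t,s)=\Big\lVert\partial_t\frac{x-q}r\Big\rVert+\Big|\partial_t\frac\rho r\Big|\]
is monotone in $s$. Each $D(\cdot,s)$ is negligible, so on a smaller box $D$ is bounded by one negligible germ. Choose a germ $\omega$ with $\omega(0^+)=0$ such that $\mu=\omega'/K$ exceeds this germ and the prescribed one. Define $U^\pm(t,s)\in\cQ$ by
\[\nabla U^\pm(x)=\partial_tx\pm\omega'\partial_sx,\qquad\rho\,\lambda(U^\pm)=\partial_t\rho\pm\omega'\partial_s\rho.\]
For each $s_0$ in the interval of the box, $U^\pm(t,s_0\pm\omega(t))$ is the velocity of the curve of balls $(x,\rho)(t,s_0\pm\omega(t))$. It therefore lies in $\Delta$ at unit $\mu$. Consequently, neither of the two sets on which $U^\pm\notin\Delta(t,(x,\rho),\mu)$ contains a box, and both memberships hold on a smaller box. There we put $w=\omega'\partial_sx$. Differentiating $\ip e{x-q}=sr$ in $s$ gives $\ip ew=K\mu r$. By \eqref{eq:vel} and~\eqref{eq:slope}, $\norm w\le cK\mu r$ and
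\[\norm{U^\pm-(U\pm w)}_{(x,\rho)}\le rD+\omega'|\partial_s\rho|\le(1+c\eps K)\mu r.\]
This proves~\eqref{eq:claim}.

If $\nu$ is negligible, then~\eqref{eq:claim} with $\mu\ge\nu$ is impossible for $\nu$-high points. If $\nu$ is not negligible, then $\mu\le\nu$ and~\eqref{eq:claim} is impossible for $\nu$-low points. By definable selection, in each of these cases the points in question have total length at most $\delta_0$ for all $e$ and all small $t$.

Finally, let $M(t)$ be the infimum of those $\nu$ for which the $\nu$-low points have total length at most $\delta_0$ for all $e$. Testing $\nu=\min\{M/2,1/t\}$ shows that $M$ is finite and negligible. The set of $\nu$-low points shrinks as $\nu$ grows. So for each negligible $\mu>M$ and all $e$, the $\mu$-low points and the $\mu$-high points each have total length at most $\delta_0$. Hence $U\in\Omega(t,B,\mu)$.
\end{proof}

\end{document}
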